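\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Pos}{\mathscr{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\face}{face}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Faces of Cones of Positive Maps Are Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The positive maps between two spaces of real symmetric, or complex Hermitian,
matrices form a convex cone. This paper determines which cones occur as its
faces when the matrix sizes are allowed to vary. Over either field, every
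pointed closed convex semialgebraic cone is linearly isomorphic to such a face
(which need not be exposed), and no other cone is. We also prove that every
positive map from $p\times p$ to $q\times q$ matrices is a corner of an
extremal positive map between matrices of size $O((p+q)^6)$.
The proofs add variables to a bi-quadratic form so that the first order
conditions at its new zeros determine the old coefficients up to a common factor.
\end{abstract}

\maketitle

\section{Introduction}

Let $\F$ be $\re$ or $\cpx$. We write $\mathcal{H}^k$ for the real vector space
of self-adjoint $k\times k$ matrices over $\F$. All results and proofs below
apply to both fields. For $\F=\re$, conjugation bars can be ignored.

\subsection{Positive maps}

A linear map $\Phi:\mathcal{H}^p\to\mathcal{H}^q$ is \emph{positive} when it
preserves positive semidefiniteness. It is determined by the bi-quadratic form
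\[
F(x,y)=y^*\Phi(xx^*)y,\qquad x\in\F^p,\ y\in\F^q,
\]
and it is positive exactly when $F\ge 0$. We identify $\Phi$ with $F$ and denote
the cone of positive maps by $\Pos^{p,q}$. Its dual is the cone
$\mathscr{S}^{p,q}$ of separable matrices, so its members are the linear
inequalities that detect entanglement. For $\F=\re$, they are also the
quadratic energies satisfying the Legendre--Hadamard condition, modulo null
Lagrangians.

Nie and Zhang \cite{NZ} gave semidefinite algorithms for membership in the real
cones $\Pos^{p,q}$ and $\mathscr{S}^{p,q}$. They treat forms on the boundary of
$\Pos^{p,q}$ by adding the first order optimality conditions to a hierarchy of
relaxations. The present paper is about the shape of that boundary.

\subsection{Faces and extremal maps}

A convex subcone of $\Pos^{p,q}$ is a \emph{face} if, whenever it contains a sum
of two positive maps, it contains both. A nonzero positive map is
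\emph{extremal} if the ray through it is a face. Extremal maps give the
entanglement tests that cannot be split into other tests.

The description of faces and extremal maps has been pursued since the work of
St{\o}rmer \cite{Sto}. Every nonnegative form is a sum of squares if $\F=\re$
and $\min(p,q)\le2$ \cite{Cal}, or if $\F=\cpx$ and $pq\le 6$ \cite{Sto,Wor}.
Over $\cpx$, Kye \cite{Kye96} found the maximal faces, and Byeon and Kye
\cite{BK} described the faces for $p=q=2$. See \cite{Kye13} for a survey.
For larger sizes, most of what is known concerns particular families.
Choi and Lam \cite{CL} found an extremal form that is not a square. Further
examples and criteria are in \cite{BS,HHMS} and, for elasticity, in \cite{HM}.
Faces of cones of nonnegative polynomials defined by finitely many zeros are
studied in \cite{BIK}.

The cones are known to be complicated in another sense. Building on
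Scheiderer \cite{Sch}, Fawzi \cite{Faw} proved that the complex cones
$\mathscr{S}^{p,q}$ have no semidefinite representation when $p,q\ge2$ and
$p+q>5$. This does not tell us which cones can be faces of $\Pos^{p,q}$.

\subsection{Contributions}

Every face of $\Pos^{p,q}$ is pointed, closed, convex and semialgebraic.
Our main result says that there is no other restriction.

\begin{theorem}\label{thm:main}
Let $\F\in\{\re,\cpx\}$. Every pointed closed convex semialgebraic cone is
linearly isomorphic to a face of $\Pos^{p,q}$ for some $p,q$.
\end{theorem}

Being a face is much stronger than being a linear section. For comparison, the
complex completely positive maps have all pointed spectrahedral cones as
sections, but each of their faces is again a positive semidefinite cone.
The theorem is in the tradition of universality results for polytopes, such as
\cite{BiSa,RGZ}. We do not claim that the face is exposed.

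The main step of the proof also gives a statement about extremal maps.

\begin{theorem}\label{thm:corner}
Let $\F\in\{\re,\cpx\}$. For every $\Phi\in\Pos^{p,q}$ there are
$m=O((p+q)^6)$ and an extremal map $\wt\Phi\in\Pos^{m,m}$ such that, for all
$A\in\mathcal{H}^p$, the upper left $q\times q$ block of
$\wt\Phi(A\oplus 0)$ is $\Phi(A)$.
\end{theorem}

Hence a property that passes to corners holds for all extremal maps only if it
holds for all positive maps. Woronowicz \cite{Wor2} studied a different
extension problem, in which the domain stays fixed. To our knowledge,
Theorems~\ref{thm:main} and \ref{thm:corner} are new over both fields.

The proofs use several known ideas. Zeros and gradients at zeros impose linear
conditions on the members of a face \cite{CL,HHMS,LKCH}. Nonnegative forms can
be obtained by perturbing a sum of squares with nondegenerate zeros, which is
Hilbert's method \cite{Rez}. Sparse set systems can be obtained by random
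selection and deletion \cite{BES}.

The difficulty is that new zeros require new variables, and these bring new
coefficients that must be fixed in turn. We stop this regress by passing to an
extremal summand, whose coefficients we do not know. A layer of control
variables separates the unknown coefficients from the original variables.
It ensures that they cannot affect positivity in the region where the
prescribed cone is encoded.

Section~\ref{sc:pre} constructs forms with many prescribed zeros.
Section~\ref{sc:ext} proves an extension theorem that contains
Theorem~\ref{thm:corner}. Section~\ref{sc:face} proves Theorem~\ref{thm:main},
and Section~\ref{sc:ex} gives examples.

\section{Preliminaries}\label{sc:pre}

\noindent{\bf Notation.}
Variables take values in $\F$ and are divided into \emph{left} variables $X$
and \emph{right} variables $Y$. A \emph{form} is a real-valued linear
combination of the monomials $X_i\bar X_kY_j\bar Y_l$. A \emph{pairing} is an
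$\F$-valued function that is linear in $X$ and is either linear or
conjugate-linear in $Y$. If $B$ is a pairing, then $|B|^2$ is a form.
A \emph{left cubic} is an $\F$-linear combination of the monomials
$X_iY_j\bar Y_l$. Right cubics are defined by exchanging the two sides.
A function $\psi$ is \emph{bi-homogeneous} if
$\psi(aX,bY)=|ab|^2\psi(X,Y)$ for $a,b\in\F$.
We write $|\cdot|$ for Euclidean norms, $u\cdot z=\sum u_iz_i$, and
$a_+=\max(a,0)$. The letter $C$ denotes constants that may change from line to
line.

\subsection{Faces and first order conditions}

The smallest face containing a nonnegative form $F$ is
\[
\face(F)=\{G:\ 0\le G\le CF \text{ for some } C\}.
\]
Every face is the intersection of $\Pos^{p,q}$ with a subspace. It is therefore
a pointed closed semialgebraic cone, and its members are sums of extremal
members.

Write $F=X^*M(Y)X$ with $M(Y)$ self-adjoint. For a left variable $x_v$, let
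$D_vF$ be the corresponding entry of $M(Y)X$. This is a left cubic.
If $F\ge0$, then $D_vF$ vanishes at every zero of $F$.

\subsection{Forms with many independent zeros}

In the rest of this section, $w=(x,y)$ ranges over $E=\F^n\times\F^n$ and
$a=(\alpha,\beta)$ ranges over $\F^r\times\F^r$. The left variables are
$x,\alpha$. Let
\[
T=\Big\{(\alpha,\beta):\ \sum\alpha_i=\sum\beta_i=0\Big\},
\]
and let $\mathcal{V}$ be the space of forms in $(w,a)$ whose monomials all have
degree at least three in $a,\bar a$.

\begin{lemma}\label{lm:zeros}
There is an absolute constant $C_0$ with the following property. If $c\ge1$ and
$r\ge C_0c^2$, then there are a nonnegative form $g(a)$ and points
$a_1^\circ,\dots,a_M^\circ$ with $\sum\alpha_i=\sum\beta_i=4$ and $M\ge cr^2$,
such that:
\begin{itemize}
\item[(i)] Up to scaling $\alpha$ and $\beta$, the $a_m^\circ$ are exactly the
zeros of $g$ with $\alpha,\beta\neq0$. At each of them, the Hessian of $g$ is
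positive definite on $T$.
\item[(ii)] The values of a form in $\mathcal{V}$ at the points
$(0,a_m^\circ)$, and its first derivatives there along $E\oplus T$, can be
prescribed arbitrarily.
\end{itemize}
\end{lemma}

\begin{proof}
Select each $4$-subset of $\{1,\dots,r\}$ independently with probability
$100c/r^2$. The expected number of selected sets is at least $2cr^2$.
The expected number of pairs covering at most $5$ points is $O(c^2r)$, and that
of triples covering at most $7$ points is $O(c^3r)$. Delete one set from each
such pair and triple. For large $C_0$, some outcome leaves a family
$\mathcal{B}$ of at least $cr^2$ sets, any two of which cover at least $6$
points and any three of which cover at least $8$.

For a $4$-set $I$, let $a_I=(\mathbf{1}_I,\mathbf{1}_I)$, where $\mathbf{1}_I$
is the indicator vector. Let $S_I$ be the subspace where $w=0$ and
$\alpha,\beta$ are supported in $I$. We first prove (ii) for the points $a_I$
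with $I\in\mathcal{B}$. For distinct $j,k,l\in I$ and an $\F$-linear function
$\ell$, consider
\begin{equation}\label{eq:H}
\RE\big(\ell(x,\alpha)\,\bar\alpha_j\beta_k\bar\beta_l\big)\in\mathcal{V},
\end{equation}
and also the forms obtained by exchanging left and right. They vanish on $S_J$
for every other $J\in\mathcal{B}$, because $|I\cap J|\le2$. Their linear
combinations realize any value at $a_I$ and any derivative along $S_I\cap T$.
So these data can be matched at all the points simultaneously.

It remains to adjust the derivative at $a_I$ with respect to a coordinate that
vanishes on $S_I$, without changing any other data. For the coordinate $x_i$,
take $\ell=\gamma x_i$ with $\gamma\in\F$. For $\alpha_i$ with $i\notin I$, take
$\ell=\gamma\alpha_i$ and choose $j,k,l$ as follows. At most one
$J\in\mathcal{B}$ contains $i$ and two points of $I$, since two such sets
together with $I$ would cover at most $7$ points. If there is such a $J$, let
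$\{j,k,l\}$ omit a point of $I\cap J$. In both cases, at least two factors in
\eqref{eq:H} vanish at each of the other points. Right coordinates are treated
in the same way. This proves (ii) for the $a_I$. Since surjectivity is an open
condition, (ii) also holds for nearby points.

Next let
\[
g_0=\sum_{i<j}|\alpha_i\beta_j-\alpha_j\beta_i|^2
+\sum_i\Big|\alpha_i\Big(4\beta_i-\sum_j\beta_j\Big)\Big|^2 .
\]
Up to scaling, its zeros with $\alpha,\beta\ne0$ are the $a_I$ for all $4$-sets
$I$. On $T$, linearizing the first group of equations at $a_I$ gives
$d\alpha=d\beta$, and the second group then gives $d\alpha=0$. Thus the
Hessians are positive definite on $T$.

For $I=\{i<j<k<l\}$ put $g_I=\RE(\alpha_i\bar\alpha_j\beta_k\bar\beta_l)$, so
that $g_I(a_J)=\delta_{IJ}$. For small real $\theta=(\theta_I)$, the form
$g_0+\sum\theta_Ig_I$ has a unique local minimum on $a_I+T$ near $a_I$, and this
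minimum is nondegenerate. Modulo scaling, the form is positive outside these
neighborhoods. The local minimum values are smooth functions of $\theta$, whose
Jacobian matrix at $0$ is the identity. By the inverse function theorem, some
arbitrarily small $\theta$ makes them zero for $I\in\mathcal{B}$ and positive
for the other $I$. This gives $g$.
\end{proof}

\subsection{Prescribing contact points}

The next lemma attaches many zeros to a function that need not be a polynomial.

\begin{lemma}\label{lm:contact}
Let $\psi\ge0$ be bi-homogeneous on $E$, let $\Omega\subset E$ be nonempty and
bounded, and let $\mathcal{N}$ be a finite dimensional space of functions
$E\to\F$. Assume there is $L\ge1$ such that, for each $w\in\Omega$, we have
$\psi(w)\le L$ and
\begin{equation}\label{eq:minor}
\psi(w+e)\ge\psi(w)+\ell_w(e)-L|e|^2\qquad(|e|\le 1/L)
\end{equation}
for some real-linear function $\ell_w$ of norm at most $L$. Then there are
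$r=O((1+\dim\mathcal{N})^2)$, $\delta>0$ and a form $\Gamma(w,a)$ such that:
\begin{itemize}
\item[(i)] $\Gamma(w,0)=0$ and $\psi(w)+\Gamma(w,a)\ge0$ for all $w,a$.
\item[(ii)] Let $f(w,a)$ be a polynomial of degree at most two in $a,\bar a$,
with coefficients in $\mathcal{N}$. If $f$ vanishes at all zeros of
$\psi+\Gamma$ with $w\in\delta\Omega$, then its coefficients vanish on
$\delta\Omega$.
\end{itemize}
\end{lemma}

\begin{proof}
The functions $f$ form a space of dimension at most $25r^2\dim\mathcal{N}$.
Apply Lemma~\ref{lm:zeros} with $c=25(1+\dim\mathcal{N})$. Given $\delta>0$, we
choose points
\[
\pi_m=(\delta w_m,a_m),\qquad w_m\in\Omega,\quad |a_m-a_m^\circ|<\delta,
\]
one after another. Suppose some $f$ vanishes at the points already chosen, but
has a coefficient that does not vanish on $\delta\Omega$. Then we can choose the
next point so that $f(\pi_m)\ne0$, since a nonzero polynomial in $a,\bar a$ does
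not vanish on a ball. This lowers the dimension of the space of $f$ vanishing at
the chosen points. If there is no such $f$, the next point is arbitrary.
So (ii) will hold if all $\pi_m$ are zeros of $\psi+\Gamma$.

Since $\psi\ge0$, inequality \eqref{eq:minor} holds for all $e$ when $L|e|^2$ is
replaced by $2L^3|e|^2$. By homogeneity, $\psi$ is bounded below by the
polynomial $\psi_m$ defined by
\[
\psi_m(\delta w_m+e)=\delta^4\psi(w_m)+\delta^3\ell_{w_m}(e)-2L^3\delta^2|e|^2,
\]
with equality at $\delta w_m$. Put
\[
\Gamma_0=g(a)+|x|^2|\beta|^2+|\alpha|^2|y|^2 .
\]
The value and gradient of $\psi_m+\Gamma_0$ at $\pi_m$ are $O(\delta)$.
By Lemma~\ref{lm:zeros}(ii), the interpolation map at the points $\pi_m$ has a
uniformly bounded right inverse for small $\delta$. Hence there is
$H\in\mathcal{V}$ of norm $O(\delta)$ such that, for every $m$, the function
$\psi_m+\Gamma_0+H$ vanishes at $\pi_m$ together with its derivatives along
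$E\oplus T$. Let $\Gamma=\Gamma_0+H$.

The Hessian of $\Gamma_0$ at $(0,a_m^\circ)$ is positive definite on
$E\oplus T$. For small $\delta$, the function $\psi_m+\Gamma$ is therefore
convex, and so nonnegative, on a ball about $\pi_m$ in $\pi_m+(E\oplus T)$ whose
radius does not depend on $\delta$. By bi-homogeneity, $\psi+\Gamma\ge0$ on a
fixed neighborhood of each $(0,a_m^\circ)$ and on all its rescalings.

Consider the remaining points with $|(x,\alpha)|=|(y,\beta)|=1$. There
$\Gamma_0$ vanishes only when $a=0$, and near such points
$\Gamma_0\ge|a|^2/2$. Thus $\Gamma_0\ge|a|^2/C$ by compactness, whereas
$|H|\le C\delta|a|^2$. For small $\delta$ we get $\Gamma\ge0$ at these points,
which proves (i).
\end{proof}

\section{Extremal extensions}\label{sc:ext}

In this section $x,y\in\F^{n+1}$ have coordinates indexed by $0,\dots,n$, where
$n\ge1$, and we write $\xi=(x,y)$. We fix a nonnegative form $W(x,y)$ with
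\begin{equation}\label{eq:W}
W(x,e_0)=|x|^2,\qquad W(e_0,y)=|y|^2 .
\end{equation}
We also fix a continuous bi-homogeneous function $\chi(x,y)$ with
\begin{equation}\label{eq:chi}
0\le\chi\le W,\qquad \chi(x,e_0)=\chi(e_0,y)=0,\qquad
\chi=0 \text{ near } (e_0,e_0).
\end{equation}
The goal is an extremal extension of $W$ that still lies above $\chi$.

\subsection{The control variables}

Introduce $\eta=(\sigma,s;\tau,t)$, where $\sigma,\tau\in\F$ and
$s,t\in\F^{2n+3}$. The new left variables are $\sigma,s$. Write
$t=(t_0,\dots,t_n,t'_0,\dots,t'_n,t'')$, and likewise for $s$. Let
$\iota=\sqrt{-1}$ if $\F=\cpx$, and $\iota=0$ if $\F=\re$. For a constant
$\kappa\ge2$, put $\kappa_0=1$ and $\kappa_1=\dots=\kappa_n=\kappa$. Define
\[
d_v(t)=\kappa_v\big(|t|^2+|t_v|^2\big),\qquad
b_v(t)=\kappa_v^{-1}\big(|t|^2+\iota|t'_v|^2\big),
\]
\[
P_0(x,\sigma,t)=\sum_{v=0}^n\Big(d_v(t)|x_v|^2
-2\RE\big(\bar x_v\sigma b_v(t)\big)+2|\sigma|^2|t|^2\Big),
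\]
\[
P(\xi,\eta)=P_0(x,\sigma,t)+P_0(y,\tau,s).
\]
The form $P$ is nonnegative because $|b_v|^2\le2|t|^2d_v$. For $t\ne0$, the
minimum of $P_0$ over $x$ is attained at $x=\sigma R(t)$, where
$R_v=b_v/d_v$.

First, we show that minimizing over $\xi$ removes all dependence on $\chi$.

\begin{lemma}\label{lm:confine}
If $\kappa$ is large enough, then for all $\eta$ with $s,t\ne0$,
\[
\min_\xi\,(W-\chi+P)=\min_\xi\,(W+P).
\]
\end{lemma}

\begin{proof}
Both minima exist, since $P$ is coercive in $\xi$. Let $V=W-\chi$. It suffices
to show that $\chi$ vanishes at a minimizer $(x,y)$ of $V+P$. This is clear if
$x=0$ or $y=0$. So assume $x,y\neq0$, which forces $\sigma,\tau\ne0$.

Let $\mathcal{K}(\eps)=\{x:|x_0|\ge(1-\eps)|x|\}$. Choose $\eps\in(0,1)$ so that
$\chi=0$ on $\mathcal{K}(\eps)\times\mathcal{K}(\eps)$. By \eqref{eq:W},
\eqref{eq:chi} and uniform continuity, there is $\eps'\in(0,\eps)$ such that
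\begin{equation}\label{eq:V}
V(x',y')\ge(1-\eps/2)|x'|^2|y'|^2
\quad\text{if $x'$ or $y'$ lies in $\mathcal{K}(\eps')$.}
\end{equation}
Put $d(x')=\sum d_v(t)|x'_v|^2$ and $b(x')=\sum \bar x'_vb_v(t)$. For $|x'|=1$,
\begin{equation}\label{eq:bd}
\begin{aligned}
|b(x')|&\le|b_0(t)|\big(|x'_0|+\sqrt{2n}/\kappa\big),\\
d(x')&\ge d_0(t)\big(|x'_0|^2+\tfrac{\kappa}{2}(1-|x'_0|^2)\big).
\end{aligned}
\end{equation}
So we can fix $\kappa$, independently of $\eta$, such that
$\sqrt{2n}/\kappa\le\eps/2$ and
\[
\frac{|b(x')|^2}{d(x')}\le\frac{|b_0(t)|^2}{3d_0(t)}
\qquad\text{for } x'\notin\mathcal{K}(\eps').
\]

Let $A=|\sigma b_0(t)|^2/d_0(t)$ and $A'=|\tau b_0(s)|^2/d_0(s)$. Both are
positive. Taking one argument on the line $\F e_0$ and the other equal to zero
shows that the minimum of $V+P$ is at most $P(0,\eta)-\max(A,A')$. If neither
$x$ nor $y$ were in $\mathcal{K}(\eps')$, the value at $(x,y)$ would be at least
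$P(0,\eta)-(A+A')/3$, which is larger. By symmetry we may assume
$y\in\mathcal{K}(\eps')$.

Keep $y$ fixed. Optimizing over scalar multiples shows that $x$ maximizes
\[
\frac{|b(x')|^2}{V(x',y)+d(x')}
\]
over $x'\ne0$. At $x'=e_0$ this ratio equals $|b_0(t)|^2/(|y|^2+d_0(t))$.
For $x'\notin\mathcal{K}(\eps)$, it is at most $1-\eps/2$ times that number, by
\eqref{eq:V} and \eqref{eq:bd}. Hence $x\in\mathcal{K}(\eps)$, and
$\chi(x,y)=0$.
\end{proof}

Second, we determine the cubic equations satisfied by the minimizers. Fix
$\kappa$ as above, and let
\[
\Omega=\{\eta:\ 1\le|s|,|t|\le2,\quad|\sigma|,|\tau|\le\eps_0\}.
\]
For $\eta$ near $\Omega$, comparison with $\xi=0$ shows that all minimizers of
$W+P$ have norm $O(|\sigma|+|\tau|)$. The Hessian of $W$ is $O(|\xi|^2)$. So, for
small $\eps_0$, the function $W+P$ is strongly convex in $\xi$ on a ball
containing all its minimizers. The minimizer $\xi(\eta)$ is then unique, and it
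is smooth near $\Omega$ by the implicit function theorem. It satisfies
\begin{equation}\label{eq:xi}
\xi(\eta)=\big(\sigma R(t),\tau R(s)\big)+O\big((|\sigma|+|\tau|)^3\big),
\end{equation}
and the error term is zero if $\sigma\tau=0$. We also have
$\xi(\delta\eta)=\delta\xi(\eta)$ for $\delta>0$.

The map $R$ has the following independence property.
\begin{itemize}
\item[($*$)] On any open set of nonzero $t$, the monomials in
$R(t),\overline{R(t)}$ are linearly independent. So are their products with the
coordinates of $t$, and so are their products with the coordinates of $\bar t$.
\end{itemize}
Indeed, a linear relation extends to all $t\neq0$ by analyticity. Changing the
sign of a coordinate leaves $R$ unchanged, so the relation splits into one
relation for each coordinate factor. Finally, the image of $R$ has nonempty
interior in $\F^{n+1}$, because the ratios $|t_v|^2/|t|^2$ and $|t'_v|^2/|t|^2$
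vary independently.

\begin{lemma}\label{lm:cubic}
Let $f$ be a left cubic in $\xi,\eta$ and some further variables $a$. If
$f(\xi(\eta),\eta,a)=0$ for all $\eta\in\Omega$ and all $a$, then $f$ is a
linear combination of $D_0(W+P),\dots,D_n(W+P)$. The same holds with left and
right exchanged.
\end{lemma}

\begin{proof}
Suppose first that $f$ does not involve $a$, and that $f\ne0$. Give
$x,y,\sigma,\tau$ weight one and $s,t$ weight zero. Let $f_0$ be the part of $f$
of lowest weight. By \eqref{eq:xi}, $f_0$ becomes zero under the substitution
$x=\sigma R(t)$, $y=\tau R(s)$.

After this substitution, each monomial is the product of a monomial in
$\sigma,\tau,\bar\tau$, a function of $s$ and a function of $t$. Group the
monomials by the first factor. The group with factor $1$ does not involve $R$,
so it has no linear relation. In each group with factor other than $1$ or
$\sigma$, the functions of $s$ and of $t$ belong to families covered by ($*$),
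so there is no relation either. Hence
\[
f_0=\sigma Q(t)+\sum_vx_vQ_v(t),\qquad Q+\sum_v Q_vb_v/d_v=0,
\]
where $Q,Q_v$ are quadratic. As polynomials in the real coordinates of $t$, the
$d_v$ are irreducible over $\cpx$, since they are quadratic forms of rank at
least three. They are pairwise non-proportional, and $d_v$ does not divide
$b_v$. Therefore $Q_v=c_vd_v$ for constants $c_v$, and
\[
f_0=\sum_vc_v\big(d_v(t)x_v-\sigma b_v(t)\big)=\sum_vc_vD_vP .
\]
In particular, the lowest weight is one. The left cubic
$f-\sum c_vD_v(W+P)$ also vanishes at the minimizers, and all its terms have
weight at least two. By what was just shown, it is zero.

In general, let $f'$ be the coefficient in $f$ of a nonconstant monomial in
$a,\bar a$. Multiplying $f'$ by one or more of $s_0,t_0,\bar t_0$ gives a left
cubic that vanishes at the minimizers. This product equals
$\sum c_vD_v(W+P)$ for some $c_v$. Setting $s_0=t_0=\sigma=0$ and $y=0$ gives
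$\sum c_vd_v(t)x_v=0$. So all $c_v$ are zero, and $f'=0$.
\end{proof}

\subsection{The extension theorem}

\begin{theorem}\label{thm:ext}
Let $W$ and $\chi$ be as in \eqref{eq:W} and \eqref{eq:chi}. There is an
extremal nonnegative form $\wt W$, in $x,y$ and $O(n^6)$ new variables, with the
following properties.
\begin{itemize}
\item[(i)] $\wt W=W$ when the new variables are zero, and $\wt W\ge\chi(x,y)$
everywhere.
\item[(ii)] If a pairing vanishes at all zeros of $\wt W$ with $x_0y_0=0$, then
it involves only $x$ and $y$.
\item[(iii)] If a left cubic vanishes at all zeros of $\wt W$ and on the
hyperplane $y_0=0$, then it is zero. The same holds for right cubics and the
hyperplane $x_0=0$.
\end{itemize}
\end{theorem}

\begin{proof}
The function $\psi(\eta)=\inf_\xi(W+P)$ is nonnegative and bi-homogeneous. It is
smooth near the compact set $\Omega$, so it satisfies \eqref{eq:minor}.
Define $\xi(\eta)$ to be zero outside the positive multiples of $\Omega$.
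Let $\mathcal{N}$ be spanned by the polynomials of degree at most three in
$\xi(\eta),\eta$ and their conjugates, together with their products with the
indicator functions of $\{\sigma=0\}$ and $\{\tau=0\}$. Then
$\dim\mathcal{N}=O(n^3)$. Lemma~\ref{lm:contact}, with $w=\eta$, gives
$r=O(n^6)$ and a form $\Gamma(\eta,a)$. Let
\[
W^\sharp=W+P+\Gamma\ \ge\ \psi+\Gamma\ \ge\ 0 .
\]
Each zero $(\eta,a)$ of $\psi+\Gamma$ with $\eta\in\delta\Omega$ gives a zero
$(\xi(\eta),\eta,a)$ of $W^\sharp$. Lemmas~\ref{lm:contact}(ii) and
\ref{lm:cubic}, with homogeneity, now yield the following statement and its
counterpart for right cubics.
\begin{itemize}
\item[($**$)] If a left cubic has no monomial in $a,\bar a$ alone and vanishes
at the zeros of $W^\sharp$, then it is a linear combination of the $D_v(W+P)$.
\end{itemize}

Let $G\in\face(W^\sharp)$. On the subspace where $y=0$ and $\eta=0$, the form
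$W^\sharp$ does not depend on $x$. There $G$ is bounded as a function of $x$, so
it does not depend on $x$ either. Thus $D_vG$ has no monomial in $a,\bar a$
alone, and ($**$) gives
\[
D_vG=\sum_{u=0}^n M_{vu}D_u(W+P)\qquad(v=0,\dots,n).
\]
The coefficients of $\bar x_vx_u$ and $\bar x_ux_v$ in $G$ are conjugate.
At $y=0$ this says $M_{vu}d_u(t)=\overline{M_{uv}}\,d_v(t)$. Hence $M$ is
diagonal and real. The right variables give a real diagonal matrix $M'$ in the
same way. By \eqref{eq:W}, the coefficient of $|x_vy_0|^2$ in $G$ equals both
$M_{vv}$ and $M'_{00}$. The coefficient of $|x_0y_v|^2$ equals both $M_{00}$ and
$M'_{vv}$. So $M=M'=cI$ for a real number $c$, and
\begin{equation}\label{eq:G}
G=c\,(W+P)+G_0(\eta,a)
\end{equation}
for a form $G_0$ that does not involve $\xi$.

Write $W^\sharp$ as a sum of extremal forms. Each has the shape \eqref{eq:G},
and the coefficients $c$ add up to one. Choose a summand with $c>0$ and divide
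it by $c$. This gives an extremal form
\[
\wt W=W+P+G_0(\eta,a),
\]
which vanishes at all zeros of $W^\sharp$.

(i) Setting $\eta=0$ and $a=0$ gives $W$. For $s,t\ne0$,
Lemma~\ref{lm:confine} gives $\min_\xi(\wt W-\chi)=\min_\xi\wt W\ge0$.
The remaining points follow by continuity.

(ii) Let $B$ be such a pairing. If $\sigma=0$, then
$\xi(\eta)=(0,\tau R(s))$, so $x_0=0$. Apply Lemma~\ref{lm:contact}(ii) to the
product of $B(\xi(\eta),\eta,a)$ and the indicator function of $\{\sigma=0\}$.
It follows that $B$ vanishes at
\[
(x,\sigma,s,\alpha)=(0,0,s,\alpha),\qquad
(y,\tau,t,\beta)=(\tau R(s),\tau,t,\beta)
\]
for all $\alpha,\beta$ and an open set of $(s,t,\tau)$. By ($*$), $B$ does not
involve $s$ or $\alpha$. Symmetrically, it does not involve $t$ or $\beta$.
Moreover, $W^\sharp=0$ whenever $s=t=0$, $a=0$, and one of $x,y$ is zero.
So $B$ does not involve $\sigma$ or $\tau$.

(iii) Such a cubic has no monomial in $a,\bar a$ alone. By ($**$) it equals
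$\sum c_vD_v(W+P)$. Setting $y=0$ shows that all $c_v$ are zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corner}]
Let $n=\max(p,q)$. Regard the form of $\Phi$ as a form $F(x',y')$ on
$\F^n\times\F^n$ by adding unused variables. Apply Theorem~\ref{thm:ext} with
$\chi=0$ and
\[
W=F(x',y')+|x_0y_0|^2+|x_0|^2|y'|^2+|x'|^2|y_0|^2 .
\]
Then $\wt W$ has equally many left and right variables, and it restricts to $F$
on a product of coordinate subspaces. Its map $\wt\Phi$ has the required corner.
\end{proof}

\section{Construction of faces}\label{sc:face}

Let $K$ be a pointed closed convex semialgebraic cone of dimension $n\ge1$.
After a linear isomorphism, $K$ is the cone over a compact convex semialgebraic
set
\[
U\subset\{u\in\re^n:\ u_1=1\}
\]
that spans $\re^n$. It defines a semialgebraic norm on $\F^n$,
\[
N(z)=\max_{u\in U}|u\cdot z| .
\]

\subsection{Encoding the norm}

\begin{lemma}\label{lm:norm}
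There is a nonnegative form $W_1(x',y')$, with equally many left and right
variables, which has the following properties. Here $\mu$ is one of the left
variables and $z=(z_1,\dots,z_n)$ are among the right variables.
\begin{itemize}
\item[(i)] $W_1\ge|\mu|^2N(z)^2$. For $\mu=1$ and fixed $z\ne0$, the infimum of
$W_1$ over the other variables is $N(z)^2$.
\item[(ii)] A pairing that vanishes at all zeros of $W_1$ equals
$\mu\,(u\cdot z)$ or $\mu\,(u\cdot\bar z)$ for some $u\in\F^n$.
\end{itemize}
\end{lemma}

\begin{proof}
A closed semialgebraic set is a finite union of sets defined by non-strict
polynomial inequalities \cite[Theorem~2.7.2]{BCR}. Adding squared slack
variables shows that the unit ball of $N$ is a coordinate projection of a
compact real algebraic set. Adding variables for monomials makes the equations
quadratic. Call the real variables $\zeta_j$. They include the real and
imaginary parts of $z$.

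Now let $\hat z=(z_0,z,\zeta)\in\F^m$. Homogenize the equations by replacing
$\zeta_i\zeta_j$, $\zeta_j$ and $1$ with $\RE(\zeta_i\bar\zeta_j)$,
$\RE(\zeta_j\bar z_0)$ and $|z_0|^2$. Add the equations
$\IM(\zeta_j\bar z_0)=0$. Equate the real and imaginary parts of $z_i\bar z_0$
with the corresponding $\RE(\zeta_j\bar z_0)$. Using one more slack variable,
add $|\hat z|^2=\rho|z_0|^2$ for a large constant $\rho$. The result is a system
$h_l(\hat z)=\hat z^*H_l\hat z=0$ with self-adjoint matrices $H_l$. Every
solution satisfies $N(z)\le|z_0|$, and every $z$ with $N(z)=1$ is part of a
solution with $z_0=1$.

We use the {\L}ojasiewicz inequality \cite[Corollary~2.6.7]{BCR}: if $f_1,f_2$
are continuous semialgebraic functions on a compact semialgebraic set and $f_1$
vanishes wherever $f_2$ does, then $|f_1|^k\le C|f_2|$ for some $k\ge1$. It gives
\begin{equation}\label{eq:loj}
\big(N(z)^2-|z_0|^2\big)_+^k\le C\sum_l h_l(\hat z)^2\qquad(|\hat z|=1).
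\end{equation}

Take left variables $\nu_0=\mu$ and $\nu_j\in(\F^m)^{\otimes j}$ for
$j=1,\dots,k$. Take right variables $\hat z$ and $\vartheta\in\F$. Let
$h_l(\nu_k,\hat z)$ be the result of applying $\hat z^*H_l$ to the last tensor
factor of $\nu_k$. Define the form
\[
S=|\mu\vartheta|^2+\sum_{j=1}^k|f_j|^2+\sum_l|h_l(\nu_k,\hat z)|^2,
\qquad f_j=\vartheta\nu_j-\nu_{j-1}\otimes\hat z .
\]
We claim that there is a constant $C_1$ with
\begin{equation}\label{eq:W0}
W_0:=|\mu z_0|^2+C_1S\ \ge\ |\mu|^2N(z)^2 .
\end{equation}
By bi-homogeneity, assume $\mu=1$ and $|\hat z|=1$. Let $\eps=\sqrt S$, which is
positive since $\vartheta$ and $f_1$ cannot both vanish. The case $\eps>1/2$ is
covered by taking $C_1$ large. If $\eps\le1/2$, then
\[
\eps|\nu_j|\ge|\vartheta\nu_j|\ge|\nu_{j-1}|-\eps ,
\]
and induction gives $|\nu_j|\ge(2\eps)^{-j}$. The identity
\[
h_l(\hat z)\,\nu_{k-1}=\vartheta\,h_l(\nu_k,\hat z)-h_l(f_k,\hat z)
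\]
now yields $|h_l(\hat z)|\le C\eps^k$. By \eqref{eq:loj},
$N(z)^2-|z_0|^2\le C\eps^2$. This proves \eqref{eq:W0}.

If $N(z)=1$, choose a solution $\hat z$ with $z_0=1$ and put
$\nu_j=\vartheta^{-j}\hat z^{\otimes j}$. Then $W_0=1+C_1|\vartheta|^2$, which
tends to $1$ as $\vartheta\to0$. So $W_0$ satisfies (i).

Add unused variables to make the numbers of left and right variables equal.
Apply Lemma~\ref{lm:contact} to $\psi=W_0-|\mu|^2N(z)^2$. Let $\Omega$ be the
part of the unit ball where $\mu=0$ or $z=0$, and let $\mathcal{N}$ consist of
the polynomials of degree at most two in the variables and their conjugates.
Condition \eqref{eq:minor} holds because $|\mu|^2N(z)^2$ is $O(|e|^2)$ at $w+e$
for $w\in\Omega$. Then $W_1=W_0+\Gamma$ satisfies (i). A zero of $\psi+\Gamma$
over $\delta\Omega$ is a zero of $W_1$. So a pairing as in (ii) vanishes on both
subspaces $\{\mu=0\}$ and $\{z=0\}$, and it has the stated shape.
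\end{proof}

\subsection{An affine family of positive maps}

Let $x''=(x_0,x_1,x_2)$ and $y''=(y_0,y_1,y_2)$. Put $B_2=x_1y_1-x_2y_2$ and
\begin{align*}
W_2={}&|x_0y_0-x_1y_1-x_2y_2|^2+|x_0y_1-x_1y_0|^2+|x_0y_2-x_2y_0|^2\\
&+2|x_1y_2|^2+2|x_2y_1|^2 .
\end{align*}
The numbers $|B_2|^2$ and $|x_1y_1+x_2y_2|^2$ differ by at most
$2|x_1y_2|^2+2|x_2y_1|^2$. The function $A\mapsto(\sqrt A-|x_0y_0|)_+^2$ is
$1$-Lipschitz on $[0,\infty)$. Hence
\begin{equation}\label{eq:W2}
\big(|B_2|-|x_0y_0|\big)_+^2\le W_2 .
\end{equation}

Let $x=(x'',x')$ and $y=(y'',y')$. Choose $\gamma>0$ so small that
$\gamma^2W_1W_2\le|x'|^2|y'|^2|x''|^2|y''|^2$. Define
\begin{align*}
W&=W_2+\gamma^2W_1+|x''|^2|y'|^2+|x'|^2|y''|^2,\\
\chi&=\big(|B_2|+\gamma|\mu|N(z)-|x_0y_0|\big)_+^2 .
\end{align*}
By the choice of $\gamma$, \eqref{eq:W2} and Lemma~\ref{lm:norm}(i),
\[
W\ge\big(\sqrt{W_2}+\gamma\sqrt{W_1}\big)^2\ge\chi .
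\]
Direct substitution gives \eqref{eq:W}. Both $B_2$ and $|\mu|N(z)$ vanish when
$x=e_0$ or $y=e_0$, which gives the rest of \eqref{eq:chi}.

Let $\wt W(X,Y)$ be the form given by Theorem~\ref{thm:ext}. Add one left
variable $\lambda$ and one right variable $\omega$. For $u\in U$, let
\begin{equation}\label{eq:Fu}
F_u=\wt W+|\lambda y_0|^2+|x_0\omega|^2+|\lambda\omega|^2
-2\RE\Big(\bar\lambda\bar\omega\big(B_2+\gamma\mu\,(u\cdot z)\big)\Big).
\end{equation}
Since $|\lambda y_0|^2+|x_0\omega|^2\ge2|\lambda\omega||x_0y_0|$, minimizing over
$|\lambda\omega|$ gives $F_u\ge\wt W-\chi\ge0$. The assignment
$cu\mapsto cF_u$ is the restriction to $K$ of an injective linear map.
Theorem~\ref{thm:main} is therefore a consequence of the next result, the zero
cone being a trivial case.

\subsection{Identification of the face}

\begin{theorem}\label{thm:face}
Let $u^\circ$ be in the relative interior of $U$, and let $F=F_{u^\circ}$. Then
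\[
\face(F)=\{cF_u:\ c\ge0,\ u\in U\}.
\]
\end{theorem}

\begin{proof}
For $u\in U$, the point $u^\circ$ is a convex combination of $u$, with positive
weight, and another point of $U$. Since $F_u$ is affine in $u$, it lies in
$\face(F)$.

Conversely, let $0\le G\le\Lambda F$ for a constant $\Lambda$. As $\wt W$ is
extremal, $G$ restricts to $c\wt W$ on $\{\lambda=\omega=0\}$ for some $c\ge0$.
Put $\Delta=G-cF$. Then $|\Delta|\le CF$, and every monomial of $\Delta$
involves $\lambda$ or $\omega$. We determine $\Delta$ in four steps.

\smallskip\noindent{\it Step 1: the possible monomials.}
At $\omega=0$ we have $F=\wt W+|\lambda y_0|^2$ and
$\Delta=\RE(\bar\lambda f)+|\lambda|^2Q(Y)$, where $f(X,Y)$ is a left cubic.
Taking $X=0$ shows that $Q$ is a multiple of $|y_0|^2$. Letting
$\lambda\to\infty$ shows that $f=0$ on $\{y_0=0\}$. Letting $\lambda\to0$ shows
that $f=0$ at the zeros of $\wt W$. So $f=0$ by Theorem~\ref{thm:ext}(iii).

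At $X=0$ we have $F=|\lambda|^2(|y_0|^2+|\omega|^2)$. Thus the terms of $\Delta$
containing $|\lambda|^2$ involve no right variables other than $y_0,\omega$.
The same arguments apply with the sides exchanged. Therefore
\begin{equation}\label{eq:Delta}
\begin{aligned}
\Delta={}&c_1|\lambda y_0|^2+c_2|x_0\omega|^2+c_3|\lambda\omega|^2\\
&+\RE\big(c_4|\lambda|^2\bar\omega y_0+c_5|\omega|^2\bar\lambda x_0
+\bar\lambda\bar\omega B+\bar\lambda\omega B'\big),
\end{aligned}
\end{equation}
where $c_1,c_2,c_3\in\re$ and $c_4,c_5\in\F$. Here $B(X,Y)$ is a pairing linear
in $Y$, and $B'(X,Y)$ is a pairing conjugate-linear in $Y$. If $\F=\re$, we
absorb $B'$ into $B$ and take $B'=0$.

\smallskip\noindent{\it Step 2: the pairings involve only $x,y$.}
Consider a zero of $\wt W$ with $y_0=0$. Since $\wt W\ge\chi$, both $B_2$ and
$|\mu|N(z)$ vanish there. For fixed $\lambda$, this gives $F=O(|\omega|^2)$. So
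the part of $\Delta$ linear in $\omega,\bar\omega$ is zero:
\[
\RE(\bar\lambda\bar\omega B+\bar\lambda\omega B')=0
\qquad\text{for all }\lambda,\omega .
\]
Hence $B=B'=0$ at this zero. Zeros with $x_0=0$ are treated symmetrically.
By Theorem~\ref{thm:ext}(ii), $B$ and $B'$ involve only $x,y$. Also, their
restrictions to $\{x''=y''=0\}$ vanish at the zeros of $W_1$.

\smallskip\noindent{\it Step 3: only the terms $\mu z_i$ and $\mu\bar z_i$ remain.}
Let $j\in\{1,2\}$ and $\epsilon=(-1)^{j-1}$. For $\theta\in\re$ and
$\phi\in\F$ with $|\phi|=1$, consider the point
\begin{equation}\label{eq:circle}
x=y=(\cos\theta)e_0+e_j,\qquad \lambda=\phi\sin\theta,\qquad
\omega=\epsilon\bar\phi\sin\theta,
\end{equation}
with all other variables zero. There $\wt W=\sin^4\theta$ and $B_2=\epsilon$, so
\[
F=2\sin^4\theta+2\sin^2\theta\cos^2\theta-2\sin^2\theta=0 .
\]
Consequently $\Delta$ and its gradient vanish at all the points
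\eqref{eq:circle}.

Differentiate \eqref{eq:Delta} with respect to a coordinate $x_v$ or $y_v$ with
$v\ne0$. Only the terms with $B$ and $B'$ contribute. Over $\cpx$, they are
separated by varying $\phi$, because
$\bar\lambda\bar\omega=\epsilon\sin^2\theta$ and
$\bar\lambda\omega=\epsilon\bar\phi^2\sin^2\theta$. The vectors
$(\cos\theta)e_0+e_j$ with $\sin\theta\neq0$ span the same space as
$e_0,e_1,e_2$. So $B$ and $B'$ vanish at $(e_v,e_i)$ and $(e_i,e_v)$ whenever
$v\ne0$ and $i\in\{0,1,2\}$. By Step 2 and Lemma~\ref{lm:norm}(ii), we can write
\[
B=c_6x_0y_0-2\gamma\mu\,\big((u-cu^\circ)\cdot z\big),\qquad
B'=c_7x_0\bar y_0-2\gamma\mu\,(u'\cdot\bar z)
\]
with $u,u'\in\F^n$. For $\F=\re$ we have $c_7=0$ and $u'=0$.

The value of $\Delta$ at \eqref{eq:circle}, divided by $\sin^2\theta$, is
\[
\big(c_1+c_2+\epsilon\RE(c_6+c_7\bar\phi^2)\big)\cos^2\theta
+c_3\sin^2\theta
+\RE(\epsilon c_4\phi+c_5\bar\phi)\sin\theta\cos\theta .
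\]
It is zero for all $\theta,\phi,\epsilon$. Hence $c_3=c_4=c_5=c_7=0$ and
$c_1+c_2=0$. Differentiating with respect to $x_0$ then gives
$2c_2+\epsilon c_6=0$ for both signs $\epsilon$. So $c_1,\dots,c_7$ are all
zero.

\smallskip\noindent{\it Step 4: $u\in cU$ and $u'=0$.}
Set all variables other than $x',y',\lambda,\omega$ equal to zero. Then
\[
0\le G=c\big(\gamma^2W_1+|\lambda\omega|^2\big)
-2\gamma\RE\big(\bar\lambda\bar\omega\mu\,(u\cdot z)
+\bar\lambda\omega\mu\,(u'\cdot\bar z)\big).
\]
Take $\mu=1$ and $|\lambda\omega|=\gamma N(z)$, and let $W_1$ tend to its
infimum $N(z)^2$. Over $\cpx$, the phases of $\bar\lambda\bar\omega$ and
$\bar\lambda\omega$ can be chosen independently. Over either field we obtain
\begin{equation}\label{eq:polar}
|u\cdot z|+|u'\cdot\bar z|\le cN(z)\qquad(z\in\F^n).
\end{equation}
If $c=0$, then $u=u'=0$ and $G=0$. Assume $c>0$.

The form $\Lambda F-G$ also lies in $\face(F)$, with $(c,u,u')$ replaced by
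$(\Lambda-c,\Lambda u^\circ-u,-u')$. Let $z^\circ=(1,0,\dots,0)$, so that
$N(z^\circ)=1$. Applying \eqref{eq:polar} at $z^\circ$ to both forms gives
\[
|u_1|+|u'_1|\le c,\qquad|\Lambda-u_1|\le\Lambda-c .
\]
Thus $u_1=c$ and $u'_1=0$. Now put $z=z^\circ+\eps z'$ in \eqref{eq:polar}, where
$z'_1=0$, and let $\eps\downarrow0$. The first order terms give
\[
\RE(u\cdot z')+|u'\cdot\bar z'|\le c\,\max_{v\in U}\RE(v\cdot z').
\]
Over $\cpx$, take $\pm z'$ purely imaginary. The right side is then zero, so $u$
is real and $u'=0$. Over either field, real vectors $z'$ and the separation
theorem now give $u/c\in U$. Hence $G=cF_{u/c}$.
\end{proof}

The construction also applies to unital maps, that is, maps with $\Phi(I)=I$.

\begin{cor}\label{cor:unital}
Let $\F\in\{\re,\cpx\}$. Every nonempty compact convex semialgebraic set is
affinely isomorphic to a face of the set of unital positive maps
$\mathcal{H}^p\to\mathcal{H}^q$, for some $p,q$.
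\end{cor}

\begin{proof}
We may take the set to be $U$. Let $\Phi_u$ be the map with form $F_u$. The term
of \eqref{eq:Fu} that depends on $u$ contains $\bar\lambda\mu$, so it vanishes
when the left vector is a coordinate vector. Hence $\Phi_u(I)$ does not depend
on $u$. The kernel of this matrix is contained in the kernel of every
$\Phi_u(A)$. Restrict the right variables to its range, and change basis so that
$\Phi_u(I)=I$. The maps $c\Phi_u$ still form a face, and the unital ones among
them are those with $c=1$.
\end{proof}

\section{Examples}\label{sc:ex}

\subsection{Faces and extremal maps}

\begin{example}
Every polytope is affinely isomorphic to a face of a set of unital positive
maps. In particular, for each $k\ge3$, some cone $\Pos^{p,q}$ has a
three-dimensional face with exactly $k$ extreme rays.
\end{example}

\begin{example}
The separable cone $\mathscr{S}^{p,q}$ is pointed, closed, convex and
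semialgebraic. So the dual of each cone of positive maps is isomorphic to a face
of a larger cone of positive maps. The same is true of the copositive and
completely positive matrix cones, and of the cone of nonnegative homogeneous
polynomials of any given degree. Likewise, each real cone $\Pos^{p,q}$ is
isomorphic to a face of a complex one, and conversely.
\end{example}

\begin{example}
The map $A\mapsto(\operatorname{tr}A)I$ has the form $|x|^2|y|^2$ and lies in
the interior of $\Pos^{p,q}$. By Theorem~\ref{thm:corner}, it is nevertheless a
corner of an extremal map. In elasticity terms, every quadratic energy
satisfying the Legendre--Hadamard condition is, modulo null Lagrangians, the
restriction of an extremal one in higher dimension.
\end{example}

\subsection{Remark}

Theorem~\ref{thm:main} concerns all matrix sizes together. The sizes it produces
depend on a semialgebraic description of the cone, and it does not classify the
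faces of any one $\Pos^{p,q}$. The extremal summand in Theorem~\ref{thm:ext} is
obtained by an existence argument, and we have not shown that it is exposed.
We leave open whether the face in Theorem~\ref{thm:main} can always be chosen
exposed, that is, equal to the set of all positive maps orthogonal to one
separable matrix.

\end{document}
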